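\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MI}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\drop}{\mathsf D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Trading Storage for Location Knowledge in Edge Caching:\\ Logarithmic Regret and a Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node that learns local content popularity from a linear model can lose order $\sqrt T$ hits in $T$ slots against an oracle that knows the location parameter. This paper asks how much of that loss spare storage removes. The node caches $k=\rho c$ files and the oracle caches $c$. Expected hit rates are nonnegative and linear in $d\ge2$ bounded features, which may be chosen adaptively, and demands are bounded and conditionally independent. For libraries of at least $dc$ files, the minimax regret is $\Theta(\ln T)$ whenever $c<k<dc$, and zero whenever $k\ge dc$. For libraries of at least $c2^{d-1}$ files, the coefficient of $\ln T$ is $d^2/(\rho^2(\rho-1))$. This holds up to absolute constants for $1<\rho\le3/2$, and up to a factor $O(\ln^7d)$ for $1<\rho\le d^{1/3}$. For larger $\rho$ our bounds on the coefficient leave a gap. The logarithmic upper bounds are nonconstructive, but a weighted ridge regression algorithm attains $O(\ln^2T)$ regret in polynomial time with room for a single extra file.
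\end{abstract}

\section{Introduction}
Edge caching relieves the backhaul only when each edge node (EN) stores what its own users will request. Those requests differ between locations, change over time, and are seen only for the files that the EN holds. Yang \emph{et al.} \cite{yang17,yang18} modelled the expected hit rate of a file as the inner product of $d$ observed features with an unknown location vector. They proposed an optimistic ridge regression policy, with a regret bound that grows as $\sqrt T$ up to logarithms. Work on linear bandits has sharpened the dependence on the dimension, the number of selected items and the number of available items \cite{abbasi,takemura,jin}. In the worst case, the factor $\sqrt T$ cannot be removed.

All these results give the learner and the oracle caches of equal size. An operator who does not know a location can, however, install more storage there. How much storage is knowledge of the location worth? Comparisons between unequal caches have been standard in paging since Sleator and Tarjan \cite{sleator}. In online learning, extra selections or probes are known to reduce regret when the learner receives the best of several unstructured arms \cite{orton,hints}. For nonnegative linear rewards, there are regret bounds that adapt to the size of the rewards \cite{wagenmaker,sawarni}. To our knowledge, the tradeoff between storage and regret has not been determined for the linear model.

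In this paper, the learner caches $k=\rho c$ files and the oracle caches $c$. Features are bounded and may depend on the past, and demands are bounded and conditionally independent. No gap between files is assumed. We prove the following results for each EN.
\begin{itemize}
\item If the library has at least $dc$ files, the minimax regret is $\Omega(\sqrt T)$ for $k=c$, is $\Theta(\ln T)$ for every $c<k<dc$, and is zero for $k\ge dc$.
\item If the library has at least $c2^{d-1}$ files, then as $T\to\infty$ the minimax regret is of order
\begin{equation}\label{law}
\frac{d^2}{\rho^2(\rho-1)}\,\ln T ,
\end{equation}
up to absolute constants for $1<\rho\le3/2$ and up to a factor $O(\ln^7d)$ for $1<\rho\le d^{1/3}$. For $d^{1/3}<\rho\le d/2$ our bounds differ by a factor of at most $O(d^{1/4}\ln^7d)$, and we do not close this gap.
\item The $O(\ln T)$ bounds above come from minimax duality. An explicit polynomial-time algorithm has $O(\ln^2T)$ regret for every $k>c$.
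\end{itemize}

The main difficulty is the third power of $\rho$ in \eqref{law}. Two powers are to be expected. A larger cache observes $\rho$ times as many files. Moreover, it loses hits only when a typical cached file is $\rho$ times less popular than an optimal one, and hence less noisy. The third power is geometric. A hit rate cannot fall below zero, and a recent theorem on log-concave measures \cite{bk} turns this one-sided constraint into a two-sided bound on fluctuations. We use that bound to show that a coarse description of the location already identifies good files.

Section~\ref{model} formulates the problem and Section~\ref{algorithms} gives two caching rules. Section~\ref{analysis} proves the upper bounds, Section~\ref{limits} proves the lower bound, and Section~\ref{conclusion} concludes.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network Model}
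There are $N$ ENs with disjoint user populations, a library $\mathcal F$ of $F$ files of equal size, and $T$ time slots. In slot $t$, EN $n$ caches a set $\mathcal F_{n,t}$ of $k\le F$ files. It observes the demand for these files only.

\subsection{Location-Dependent Content Popularity}
EN $n$ has an unknown vector $\theta_n^\ast\in\mathbb R^d$, where $d\ge2$. Before slot $t$ it sees a feature vector $x_{f,n,t}\in\mathbb R^d$ for every file. The expected hit rate is
\begin{equation}
\mu_{f,n,t}=x_{f,n,t}^\top\theta_n^\ast\ge0,\qquad \|x_{f,n,t}\|\le1,\quad\|\theta_n^\ast\|\le1 .
\end{equation}
Given the past, the features and the caching decisions, the normalized demands $y_{f,n,t}\in[0,1]$ are independent with means $\mu_{f,n,t}$.

Features may depend arbitrarily on the location vectors and on the past. This covers the features suggested in \cite{yang17}, such as recent hit counts and the number of times a file has been cached. To avoid questions of measurability, their coordinates are taken to be rational.

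\subsection{Problem Formulation}
An oracle that knows $\theta_n^\ast$ caches a set $\mathcal F^\ast_{n,t}$ of $c\le k$ files with the largest expected hit rates. The regret of a policy is
\begin{equation}
R(T)=\E\sum_{n=1}^N\sum_{t=1}^T\Delta_{n,t},\qquad
\Delta_{n,t}=\sum_{f\in\mathcal F^\ast_{n,t}}\mu_{f,n,t}-\sum_{f\in\mathcal F_{n,t}}\mu_{f,n,t}.
\end{equation}
The benchmark in \cite{yang17} is written with realized demands. We use expected demands, since no policy can anticipate which of many identical files will happen to be requested.

Let $R^\ast(T)$ be the infimum over policies of the worst-case regret, and let $\rho=k/c$. Policies may depend on $T$, $d$, $c$ and $k$. Ours treat each EN separately, so we drop the index $n$ in the proofs. We write $\|x\|_M^2=x^\top Mx$ and $\MI$ for mutual information. The symbols $C,C_0,C_1,\dots$ denote positive absolute constants. In theorems and proofs, constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $d,c,k$, but not on $F$, $N$ or $T$.

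\section{Content Caching Algorithms with Spare Storage}\label{algorithms}
\subsection{Predicting Content Hit Rate}
The variance of a demand is at most its mean, so rarely requested files give precise measurements. As in variance-weighted regression \cite{zhou,wagenmaker}, we divide each observation by an upper estimate of its variance. Let $\alpha=20\sqrt{d\ln(dkT)}$, and define recursively
\begin{equation}\label{ridge}
V_t=I_d+\sum_{i<t}\sum_{f\in\mathcal F_i}\frac{x_{f,i}x_{f,i}^\top}{u_{f,i}},\qquad
\tilde\theta_t=V_t^{-1}\sum_{i<t}\sum_{f\in\mathcal F_i}\frac{x_{f,i}\,y_{f,i}}{u_{f,i}},
\end{equation}
\begin{equation}\label{index}
p_{f,t}=\alpha\|x_{f,t}\|_{V_t^{-1}},\qquad u_{f,t}=\max\{0,x_{f,t}^\top\tilde\theta_t\}+p_{f,t}.
\end{equation}
Files with zero feature vector are omitted from all sums that divide by $u$.

\begin{Lemma}\label{confidence}
Let $k\ge2$. Then $\|V_t\|\le(kT)^2$ for all $t\le T+1$. With probability at least $1-1/(kT)$, we have $u_{f,t}-2p_{f,t}\le\mu_{f,t}\le u_{f,t}$ for all $f$ and $t$.
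\end{Lemma}
The proof is in Appendix~\ref{appA}.

\subsection{Caching Algorithms}
Algorithm~\ref{alg} uses $u_{f,t}$ both to rank the files and to weight the data. It takes at most $C(Fd^2+d^3)$ arithmetic operations per slot.

\begin{algorithm}[h]
\caption{Weighted Optimistic Caching at One EN}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe the features and compute $u_{f,t}$ by \eqref{index}.
\STATE Cache the $k$ files with the largest $u_{f,t}$ and observe their demands.
\STATE Compute $V_{t+1}$ and $\tilde\theta_{t+1}$ by \eqref{ridge}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k\ge dc$ we use a \emph{location-blind rule}, which ignores all demands. For $j=1,\dots,c$, consider the files not yet selected. Among them, select a set $\mathcal B_j$ whose feature vectors form a basis of maximum volume for the span of all their feature vectors. Such a basis is a barycentric spanner \cite{ak}. Cache the at most $dc$ files in $\mathcal B_1\cup\dots\cup\mathcal B_c$ and fill the remaining space arbitrarily.

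\section{Regret Analysis}\label{analysis}
\subsection{Regret of the Two Rules}
\begin{Theorem}\label{thm-alg}
If $k>c$, Algorithm~\ref{alg} satisfies
\[
R(T)\le CN\Big(\frac{k}{k-c}\,d^2\ln^2(dkT)+cd\ln(kT)\Big).
\]
If $k\ge dc$, the location-blind rule has $\Delta_{n,t}\le0$ for all $n$ and $t$.
\end{Theorem}
\begin{proof}
Work on the event of Lemma~\ref{confidence}, whose complement costs at most $1$. Suppose that $j$ files of $\mathcal F_t^\ast$ are not cached. Then $\mathcal E=\mathcal F_t\setminus\mathcal F_t^\ast$ has $j+k-c\le k$ files, each with an index at least as large as that of any uncached file. Hence
\[
\Delta_t\le\frac{j}{j+k-c}\sum_{f\in\mathcal E}u_{f,t}-\sum_{f\in\mathcal E}(u_{f,t}-2p_{f,t})
\le\sum_{f\in\mathcal E}\Big(2p_{f,t}-\frac{k-c}{k}u_{f,t}\Big)\le\frac{k\alpha^2}{k-c}\,\gamma_t,
\]
where $\gamma_t=\sum_{f\in\mathcal F_t}\|x_{f,t}\|^2_{V_t^{-1}}/u_{f,t}$. Since also $\Delta_t\le c$, we get $\Delta_t\le2\big(c+k\alpha^2/(k-c)\big)\ln(1+\gamma_t)$. The first claim follows from $\sum_t\ln(1+\gamma_t)\le\ln\det V_{T+1}\le2d\ln(kT)$.

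For the second claim, take a file $f$ outside $\bigcup_j\mathcal B_j$. By Cramer's rule, for each $j$ its feature vector is a combination of those in $\mathcal B_j$ with coefficients in $[-1,1]$. Hit rates are nonnegative, so $\mu_{f,t}\le\sum_{f'\in\mathcal B_j}\mu_{f',t}$. If $i$ files of $\mathcal F_t^\ast$ lie outside the union, at least $i$ of the sets $\mathcal B_j$ are disjoint from $\mathcal F_t^\ast$. Each of them makes up for one missed file.
\end{proof}

\subsection{Logarithmic Minimax Regret}
\begin{Theorem}\label{thm-log}
If $\rho>1$, then $R^\ast(T)\le\dfrac{8\rho}{\rho-1}Nd^2\ln T+O(N)$.
\end{Theorem}

We first pass to a Bayesian problem, as in \cite{ls}. The learner replaces each observed demand $y_f$ by a random bit $Y_f$ with mean $y_f$. These bits are conditionally independent with means $\mu_f$. Seen through the bits, every environment is a mixture of deterministic ones, each consisting of a vector $\theta^\ast$ and a map from observed histories to features.

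Deterministic policies form a countable product of finite sets, which is compact. The regret in a deterministic environment depends on finitely many coordinates of the policy, so it is continuous. By the minimax theorem, it suffices to bound the Bayesian regret uniformly over finitely supported priors on deterministic environments. We fix such a prior and assume that $T$ is large.

Consider one slot after its features have been shown. Let $\theta$ have the current posterior law, with mean $\bar\theta$ and covariance $\Sigma$. Expectations within a slot refer to this law. Put
\[
\delta=T^{-2},\quad Z=\theta-\bar\theta,\quad S=\Sigma+\delta^2I_d,\quad
\mu_f=x_f^\top\theta,\quad\bar\mu_f=x_f^\top\bar\theta,\quad\sigma_f^2=x_f^\top\Sigma x_f+\delta^2 .
\]
Call a function $\Phi$ of the posterior a \emph{potential} if no observation increases it in expectation. This includes the observation of new features. Its \emph{drop} $\drop\Phi$ is the expected decrease caused by the bits $Y$ of the current slot. The expected sum of all drops is at most the range $\sup\Phi-\inf\Phi$. Our first potential is that of \cite{hb}.

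\begin{Lemma}\label{covariance}
The function $\Phi_0=\ln\det S$ is a potential of range at most $d\ln(1+T^4)$. Moreover:
\begin{enumerate}
\item[(i)] If $\mathcal S$ is a set of cached files, $m_f\ge\max\{\bar\mu_f,\delta\}$ and $\gamma=\sum_{f\in\mathcal S}\sigma_f^2/m_f$, then $\drop\Phi_0\ge\gamma/(1+\gamma)-2k\delta$.
\item[(ii)] For $a>0$, the expected number of slots in which some cached file has $x_f^\top\Sigma x_f\ge a$ is at most $a^{-2}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For any observation $Y$, the expected posterior covariance is $\Sigma-U$, where $U=\Cov(\E[Z|Y])$. By concavity, $\Phi_0$ decreases in expectation by at least $\tr(S^{-1}U)\ge0$. The range follows from $\tr\Sigma\le1$.

For (i), let $A$ have rows $x_f^\top$, $f\in\mathcal S$, and let $M=\operatorname{diag}(m_f)$. The covariance of $(Y_f)_{f\in\mathcal S}$ is at most $M+A\Sigma A^\top\preceq(1+\gamma)M$. Comparing $\E[Z|Y]$ with the best linear predictor gives $U\succeq\Sigma A^\top M^{-1}A\Sigma/(1+\gamma)$. Now use $x_f^\top\Sigma S^{-1}\Sigma x_f\ge\sigma_f^2-2\delta^2$.

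For (ii), linear prediction from $Y_f$ alone gives $\tr U\ge\|\Sigma x_f\|^2\ge a^2$. This is the drop of the potential $\tr\Sigma\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-log}]
Let $\Lambda=kd/(2(k-c))\ge1$, and let $\tau_f>0$ solve $\tau_f=\bar\mu_f+\Lambda\sigma_f^2/\tau_f$. Then $\tau_f\ge\max\{\bar\mu_f,\sigma_f\}$. Cache the $k$ files with the largest $\tau_f$, and let $\tau$ be the smallest of these $k$ values.

Put $\xi=\|Z\|^2_{S^{-1}}/(4\Lambda)$, so that $\E\xi\le(k-c)/(2k)$. For every $a>0$,
\[
|\mu_f-\bar\mu_f|\le\sigma_f\|Z\|_{S^{-1}}\le\Lambda\sigma_f^2/a+a\xi .
\]
Taking $a=\tau$ shows that an uncached file has $\mu_f\le\tau(1+\xi)$. Taking $a=\tau_f$ shows that a cached file has $\mu_f\ge\tau(1-\xi)-2\Lambda\sigma_f^2/\tau_f$ when $\xi\le1$. When $\xi>1$, this inequality holds because $\mu_f\ge0$. If $j\le c$ optimal files are missed, it follows that
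\[
\Delta_t\le j\tau(1+\xi)-(j+k-c)\tau(1-\xi)+2\Lambda\gamma\le\tau\big(2k\xi-(k-c)\big)+2\Lambda\gamma,
\]
where $\gamma=\sum_{f\in\mathcal F_t}\sigma_f^2/\tau_f$. Thus $\E\Delta_t\le2\Lambda\gamma$.

If $\gamma>1$, some cached file has $\sigma_f>1/k$. By Lemma~\ref{covariance}(ii), such slots cost $O(1)$ in total. In all other slots $\gamma\le2\drop\Phi_0+4k\delta$, so they cost at most $4\Lambda d\ln(1+T^4)+O(1)$.
\end{proof}

\subsection{The Cubic Law}
\begin{Theorem}\label{thm-cubic}
If $2\le\rho<d$, then
\[
R^\ast(T)\le CN(\ln d)^7\Big[\frac{d^2}{\rho^3}+\Big(\frac d\rho\Big)^{3/2}\Big]\ln T+O(N).
\]
\end{Theorem}

We keep the Bayesian setting. For a large absolute constant $C_1$, let $r=\rho/(C_1\ln^2d)$. If $r<1$, the result follows from Theorem~\ref{thm-log}. We may therefore assume $1\le r\le\rho/32$. Put
\[
b=r^3/d,\qquad g=\min\{b,\sqrt b\}\le r,\qquad \mathcal K=\{2^ir:\ 0\le i\le\lceil2\log_2d\rceil\}.
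\]
We will show that, outside a few slots, each unit of regret forces a drop of at least $g/C$ in a potential of range at most $Cd\ln d\ln T$.

Let $K$ be the set of points within distance $\delta$ of the convex hull of the posterior support. Let $G$ be an independent standard Gaussian vector. Define
\begin{align}
\Phi_{\rm ent}&=\min_{a\in\mathbb R^d}\Big\{a^\top\bar\theta+\ln\int_Ke^{-a^\top\vartheta}\,d\vartheta\Big\},\label{ent}\\
\Phi_\kappa&=\min_{\Gamma\succ0}\Big\{\ln\det\Gamma+\kappa\delta^2\tr\Gamma^{-1}+2\kappa\,\MI(\theta;\theta+\Gamma^{1/2}G)\Big\},\qquad\kappa\in\mathcal K.\label{chan}
\end{align}
Both objectives are continuous and coercive, so the minima are attained. The first is the negative of the entropic barrier \cite{be} at $\bar\theta$. The second follows the idea of learning a compressed version of the parameter \cite{dvr}. Here the compression is chosen anew in every slot, and information about it is weighted by $\kappa$.

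For the minimizing $a$, let $X$ have density proportional to $e^{-a^\top\vartheta}$ on $K$. Then $X$ is log-concave with mean $\bar\theta$. Denote its covariance by $H\succ0$. For a minimizing $\Gamma_\kappa$, let
\[
G_\kappa=\Gamma_\kappa^{1/2}G,\qquad W_\kappa=\theta+G_\kappa,\qquad Z_\kappa=\E[Z|W_\kappa].
\]

\begin{Lemma}\label{potentials}
The functions $\Phi_{\rm ent}$ and $\Phi_\kappa$ are potentials of range at most $Cd\ln T$. Furthermore, $\Gamma_\kappa\preceq\kappa S$, $\drop\Phi_\kappa\ge2\kappa\,\MI(W_\kappa;Y)$, and for every vector-valued function $\phi$,
\begin{equation}\label{entdrop}
\drop\Phi_{\rm ent}\ge\E\big[\phi(Y)^\top Z-\ell(\phi(Y))\big],\qquad\text{where }\ell(v)=\ln\E e^{v^\top(X-\bar\theta)}.
\end{equation}
\end{Lemma}
\begin{proof}
An observation can only shrink $K$. Substituting $a-\phi(Y)$ in \eqref{ent} for the new posterior gives \eqref{entdrop}, and $\phi=0$ shows that $\Phi_{\rm ent}$ is a potential. It lies between the logarithms of the volumes of balls of radii $\delta$ and $2$. The lower bound is Jensen's inequality on the ball around $\bar\theta$, and the upper bound comes from $a=0$.

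For $\Phi_\kappa$, keep $\Gamma_\kappa$ after the observation and use $\MI(\theta;W_\kappa|Y)=\MI(\theta;W_\kappa)-\MI(W_\kappa;Y)$. Omitting the information term gives $\Phi_\kappa\ge d\ln(\kappa\delta^2)+d$. The choice $\Gamma=\kappa I_d$ gives $\Phi_\kappa\le d\ln\kappa+d+1$.

Finally, replace $\Gamma_\kappa^{-1}$ by $\Gamma_\kappa^{-1}+\eta vv^\top$. This amounts to also observing $\sqrt\eta\,v^\top\theta$ in independent unit Gaussian noise, which adds at most $\frac\eta2v^\top\Sigma v$ to the information. Minimality gives $\ln(1+\eta v^\top\Gamma_\kappa v)\le\eta\kappa v^\top Sv$. Let $\eta\downarrow0$.
\end{proof}

Nonnegativity of hit rates enters through the next lemma. It is due to Bizeul and Klartag \cite{bk}. For completeness, Appendix~\ref{appB} derives the form stated here.

\begin{Lemma}\label{width}
Let $X_0$ be a bounded, centered, log-concave random vector in $\mathbb R^d$ with covariance $H\succ0$. If $\mathcal A$ is finite and $x^\top X_0\le1$ almost surely for all $x\in\mathcal A$, then $\E\max_{x\in\mathcal A}|x^\top H^{1/2}G|\le C\ln d$.
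\end{Lemma}

For $\kappa\in\mathcal K$, put $\lambda_\kappa=r^2/\kappa$. Let $\Pi_\kappa$ be the orthogonal projection onto the eigenvectors of $H^{-1/2}SH^{-1/2}$ with eigenvalue above $\lambda_\kappa$. The matrices $Q_\kappa=H^{1/2}\Pi_\kappa H^{-1/2}$ and $P_\kappa=I_d-Q_\kappa$ satisfy
\begin{equation}\label{split}
P_\kappa SP_\kappa^\top\preceq\lambda_\kappa H,\qquad
\lambda_\kappa Q_\kappa HQ_\kappa^\top\preceq Q_\kappa SQ_\kappa^\top=Q_\kappa S\preceq S .
\end{equation}
Let $\psi(z)=z^2/(1+|z|)$, which is convex and $1$-Lipschitz. Call a file $f$ \emph{quiet at level} $\tau>0$ if $\bar\mu_f\le\tau$ and, for every $\kappa\in\mathcal K$,
\begin{align}
x_f^\top Q_\kappa Sx_f&\le r\kappa\tau^2/d,\label{q1}\\
\E\,\psi(x_f^\top Z_\kappa/\tau)&\le g/\kappa.\label{q2}
\end{align}
A file that is quiet at one level is quiet at all higher levels. The next two lemmas show that quiet files can be ignored, and that unpopular files which are not quiet are informative.

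\begin{Lemma}\label{quiet}
If all files in a set $\mathcal Q$ are quiet at level $\tau\ge\delta$, then $\E\max_{f\in\mathcal Q}\mu_f\le C_2\,\tau r\ln^2d$, where $C_2$ does not depend on $C_1$.
\end{Lemma}
\begin{proof}
Let $\mathcal A=\{x_f/\tau:f\in\mathcal Q\}$ and $|z|_{\mathcal A}=\max_{x\in\mathcal A}|x^\top z|$. It suffices to show that $\E|Z|_{\mathcal A}\le Cr\ln^2d$.

\emph{Step 1: representative features.} There are $x_1,\dots,x_{2d}\in\mathcal A$, possibly repeated, such that
\begin{equation}\label{spanner}
|z|_{\mathcal A}^2\le\sum_{i=1}^{2d}(x_i^\top z)^2\qquad\text{for all }z.
\end{equation}
To see this, follow \cite{bmv}: work in the span of $\mathcal A$ and maximize the determinant of $M=\sum_ix_ix_i^\top$. Some $x_i$ has $\|x_i\|_{M^{-1}}^2\le1/2$. Replacing it by $x\in\mathcal A$ multiplies the determinant by at least $(1+\|x\|_{M^{-1}}^2)/2$. Hence $\|x\|_{M^{-1}}\le1$, which gives \eqref{spanner}.

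\emph{Step 2: the residuals.} Let $e_\kappa=Z-Z_\kappa=\E[G_\kappa|W_\kappa]-G_\kappa$. By Jensen's inequality and the symmetry of $G_\kappa$,
\begin{equation}\label{convex}
\E\varphi(e_\kappa)\le\E\varphi(2G_\kappa)\qquad\text{for every convex }\varphi.
\end{equation}
On $K$ we have $x_f^\top\vartheta\ge-\delta$, so $x^\top(\bar\theta-X)\le2$ for all $x\in\mathcal A$. Lemma~\ref{width} gives $\E|H^{1/2}G|_{\mathcal A}\le C\ln d$. Lemma~\ref{potentials} and \eqref{split} give $P_\kappa\Gamma_\kappa P_\kappa^\top\preceq r^2H$. Therefore
\begin{equation}\label{low}
\E|P_\kappa e_\kappa|_{\mathcal A}\le Cr\ln d.
\end{equation}
By \eqref{convex}, \eqref{q1} and $\Gamma_\kappa\preceq\kappa S$, each variable $x^\top Q_\kappa e_\kappa$ with $x\in\pm\mathcal A$ is subgaussian with variance proxy $4r\kappa^2/d$.

Since $\Cov(e_r)\preceq S$, \eqref{q1} and \eqref{spanner} also give $\E|Q_re_r|_{\mathcal A}\le\sqrt2\,r$. Writing $a_\kappa=\E|Z_\kappa|_{\mathcal A}$, we obtain
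\begin{equation}\label{start}
\E|Z|_{\mathcal A}\le a_r+Cr\ln d.
\end{equation}

\emph{Step 3: from $\kappa$ to $2\kappa$.} Suppose $\kappa,2\kappa\in\mathcal K$, and let $u=\kappa r^2/(dg)\ge b/g\ge1$. Let $J_i$ be $x_i^\top Z_\kappa/u$ rounded toward zero, and let $J=(J_1,\dots,J_{2d})$. For $u\ge1$,
\[
\min\{|z|,u\}^2\le2u\psi(z),\qquad |z|\one\{|z|\ge u\}\le2\psi(z).
\]
Together with \eqref{q2} and $g^2\le b$, these inequalities give
\[
\sum_i\E(x_i^\top Z_\kappa-uJ_i)^2\le4r^2,\qquad \E|J_i|\le\frac{2g}{\kappa u}\le\frac{2r}{\kappa^2}=:p .
\]
The vector $J$ is a function of $W_\kappa$, so $\E[Z_\kappa|J]=\E[Z|J]$. Conditional expectation minimizes mean squared error. Hence \eqref{spanner} yields
\begin{equation}\label{round}
\E\big|Z_\kappa-\E[Z|J]\big|_{\mathcal A}\le2r.
\end{equation}
By Gibbs' inequality, the entropy of $J_i$ is at most $6p\ln d+\ln\sum_{j\in\mathbb Z}d^{-6|j|}\le6p\ln d+4d^{-6}$. As $\kappa\le2rd^2$, we have $p\ge d^{-5}/2$. Thus $J$ has entropy $\mathbb H(J)\le Cdr\kappa^{-2}\ln d$.

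Choose $x(J)\in\pm\mathcal A$ attaining $|\E[Z|J]|_{\mathcal A}$. Then
\[
\E\big|\E[Z|J]\big|_{\mathcal A}=\E\,x(J)^\top Z\le a_{2\kappa}+\E|P_{2\kappa}e_{2\kappa}|_{\mathcal A}+\E\,x(J)^\top Q_{2\kappa}e_{2\kappa}.
\]
If centered variables $\zeta_j$ are subgaussian with proxy $v$, then $\E\zeta_J\le\sqrt{2v\mathbb H(J)}$ for any random index $J$ \cite{rz}. So the last term is at most $Cr\sqrt{\ln d}$, the powers of $\kappa$ having cancelled. With \eqref{low} and \eqref{round}, this proves $a_\kappa\le a_{2\kappa}+Cr\ln d$.

\emph{Step 4: the last scale.} For the largest $\kappa\in\mathcal K$ we have $g/\kappa\le d^{-2}$. Convexity of $\psi$ and \eqref{q2} give $\E|x_i^\top Z_\kappa|\le2/d$, so $a_\kappa\le4$ by \eqref{spanner}. Sum Step 3 over the at most $C\ln d$ scales and apply \eqref{start}.
\end{proof}

Let $\Phi=\Phi_0+\Phi_{\rm ent}+\sum_{\kappa\in\mathcal K}\Phi_\kappa$. Its range is at most $Cd\ln d\ln T$, and each summand has a nonnegative drop.

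\begin{Lemma}\label{progress}
There is $\tau_0>0$, depending only on $d,c,k$, with the following property. Let $1/T\le\tau\le\tau_0$. Let $\mathcal S$ be a set of at least $k/2$ cached files that have $\bar\mu_f\le\tau$ and are not quiet at level $\tau$. Then $\drop\Phi\ge gk\tau/C$.
\end{Lemma}
\begin{proof}
Note that $\delta\le\tau^2$. If $\sum_{f\in\mathcal S}\sigma_f^2\ge gk\tau^2$, apply Lemma~\ref{covariance}(i) with $m_f=\tau$. Otherwise $\E\mu_f^2=O(\tau^2)$ for all $f\in\mathcal S$. Let $B$ be the event that at least two of the bits $Y_f$, $f\in\mathcal S$, equal $1$. By conditional independence, $\beta:=\PP(B)=O(\tau^2)$.

Let $\chi=\E[\|Z\|^2_{S^{-1}}\one_B]$, and let $S_B$ and $S_{B^c}$ be the values of $S$ after conditioning on $B$ and on its complement. We have $\beta S_B\preceq S$ and $\tr(S^{-1}S_{B^c})\le(d-\chi)/(1-\beta)$. Observing $Y$ lowers $\Phi_0$ at least as much as observing $\one_B$. Using $\ln\det M\le\tr M-d$ on $B^c$, we get
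\[
\drop\Phi_0\ge\chi-d\beta-d\beta\ln(1/\beta)\ge\chi-O(\tau).
\]
This finishes the proof if $\chi>\sqrt\tau$. Assume therefore that $\chi\le\sqrt\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{multi}
\E[\|Z\|_{S^{-1}}\one_B]=O(\tau^{5/4}).
\end{equation}
For $f\in\mathcal S$, let $B_f=\{Y_f=1\}\setminus B$. These events are disjoint, and $\PP(B_f)\le\tau$. One of the following cases occurs.

\emph{Case 1: at least $k/4$ files of $\mathcal S$ violate \eqref{q1}.} For such a file, choose $\kappa$ with $v^2:=x_f^\top Q_\kappa Sx_f>b\tau^2/\lambda_\kappa$. Log-concave variables have exponential tails, so there is an absolute $C_0$ such that $\ell(\phi)\le C_0\|\phi\|_H^2$ whenever $\|\phi\|_H\le1/C_0$. Put
\[
\eta=\frac{\min\{1,\sqrt b\}}{2C_0},\qquad\phi_f=\frac{\eta\sqrt{\lambda_\kappa}}{v}\,Q_\kappa^\top x_f .
\]
By \eqref{split}, $\|\phi_f\|_H\le\eta$, $\|\phi_f\|_S=\eta\sqrt{\lambda_\kappa}=O(1)$ and $\phi_f^\top Sx_f\ge\eta\sqrt b\,\tau$. Also $\E[ZY_f]=\Sigma x_f$ and $|\phi_f^\top(S-\Sigma)x_f|\le\delta\|\phi_f\|_S$. Hence \eqref{multi} gives
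\[
\E\big[(\phi_f^\top Z-\ell(\phi_f))\one_{B_f}\big]\ge\tau(\eta\sqrt b-C_0\eta^2)-O(\tau^{5/4})\ge\frac{g\tau}{4C_0}-O(\tau^{5/4}).
\]
Apply \eqref{entdrop} with $\phi=\phi_f$ on each of these events $B_f$ and $\phi=0$ elsewhere.

\emph{Case 2: at least $k/4$ files of $\mathcal S$ violate \eqref{q2}.} For $\bar p\le\tau$,
\[
p\ln(p/\bar p)-p+\bar p\ge\frac{(p-\bar p)^2}{2\max\{p,\bar p\}}\ge\frac\tau2\,\psi\Big(\frac{p-\bar p}\tau\Big).
\]
Take $p=\PP(B_f|W_\kappa)$ and $\bar p=\PP(B_f)$. The expectations of the left side, summed over $f\in\mathcal S$, are at most $\MI(W_\kappa;Y)$ by data processing. Moreover, $\E|p-\bar p-x_f^\top Z_\kappa|\le2\beta$. Lemma~\ref{potentials} then gives
\[
\sum_{\kappa\in\mathcal K}\drop\Phi_\kappa\ge\tau\sum_{\kappa\in\mathcal K}\sum_{f\in\mathcal S}\kappa\,\E\,\psi(x_f^\top Z_\kappa/\tau)-O(\tau^2)\ge\frac{gk\tau}4-O(\tau^2).
\]
In every case, the error terms are absorbed when $\tau_0$ is small enough.
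\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cubic}]
Give each file an index equal to the infimum of the levels at which it is quiet. Cache the $k$ files with the largest indices, and let $2\tau$ be the smallest of these indices. If $\tau\le1/T$, Lemma~\ref{quiet} at level $2/T$ gives $\E\Delta_t\le O(1/T)$.

Otherwise, every uncached file is quiet at level $2\tau$, and no cached file is quiet at level $\tau$. Take $C_1\ge32C_2$. At most $c$ optimal files are missed, so Lemma~\ref{quiet} gives
\begin{equation}\label{account}
\E\Delta_t\le\frac{k\tau}{16}-\sum_{f\in\mathcal F_t}\E\big[\mu_f\one\{f\notin\mathcal F_t^\ast\}\big].
\end{equation}
We claim that $\E\Delta_t\le0$ unless one of the following holds:
\begin{enumerate}
\item[(a)] at least $k/2$ cached files have $\bar\mu_f\le\tau$;
\item[(b)] at least $k/8$ cached files have $\bar\mu_f>\tau$ and $\sigma_f^2\ge g\tau\bar\mu_f$.
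\end{enumerate}
Indeed, the probabilities $\PP(f\in\mathcal F_t^\ast)$ sum to $c$, so at most $k/4$ of them exceed $4/\rho$. If (a) and (b) fail, at least $k/8$ cached files therefore satisfy
\[
\bar\mu_f>\tau,\qquad\PP(f\in\mathcal F_t^\ast)\le4/\rho,\qquad\E\mu_f^2\le(1+g)\bar\mu_f^2\le\rho\bar\mu_f^2/16 .
\]
By the Cauchy--Schwarz inequality, each contributes at least $\bar\mu_f/2>\tau/2$ to the sum in \eqref{account}. This proves the claim.

Suppose that (a) or (b) holds and $\tau>\tau_0$. Violating \eqref{q1} or \eqref{q2}, or satisfying the conditions in (b), forces $\sigma_f^2=\Omega(\tau^2)$. By Lemma~\ref{covariance}(ii), such slots cost $O(1)$ in total.

If instead $\tau\le\tau_0$, then $\drop\Phi\ge gk\tau/C$. This follows from Lemma~\ref{progress} in case (a), and from Lemma~\ref{covariance}(i) with $m_f=\bar\mu_f$ in case (b), after decreasing $\tau_0$ if necessary. By \eqref{account}, $\E\Delta_t\le C\drop\Phi/g$. The total regret at one EN is thus at most $Cg^{-1}d\ln d\ln T+O(1)$. Substitute $g^{-1}\le d/r^3+\sqrt d/r^{3/2}$ and $r=\rho/(C_1\ln^2d)$.
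\end{proof}

\section{Performance Limits}\label{limits}
\begin{Theorem}\label{thm-lower}
Let $1<\rho<d$. If $F\ge dc$, then $R^\ast(T)=\Omega(N\ln T)$. If $F\ge c2^{d-1}$, then
\[
R^\ast(T)\ge\frac NC\Big(1-\frac\rho d\Big)^8\Big[\frac{d^2}{\rho^2(\rho-1)}+\frac d\rho\Big]\ln T-O(N).
\]
If $\rho=1$ and $F\ge2c$, then $R^\ast(T)=\Omega(N\sqrt T)$.
\end{Theorem}

The last statement is classical and is included for comparison. As in \cite{lwz}, the location vector hides independent symbols at geometrically decreasing scales. In addition, the environment withdraws content once the learner has tested it too often.

\begin{proof}
Independent copies of the environment below can be used at the $N$ ENs, so we consider one EN.

\emph{Construction.} Take integers $m>\rho$ and $s\ge1$ with $1+s(m-1)\le d$ and $cm^s\le F$, and a rational $h>0$. Put
\[
\varepsilon=1-\frac\rho m,\quad\eta=\frac{\varepsilon^2}{128},\quad\omega=\frac1{\lceil256/\varepsilon^2\rceil},\quad z=\frac hs,\quad
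w_0=\frac{\eta^2}{4\min\{z,z^2\}},\quad w=\frac{\varepsilon mw_0}8 .
\]
There are $L$ stages, after which all features are zero. Stage $j$ has $T_j=T_1\omega^{1-j}$ slots and base rate $a_j=w/(kT_j)$. Draw independent uniform symbols $\iota_{j,q}\in\{1,\dots,m\}$ for $j\le L$ and $q\le s$, and let
\[
\xi^j_{q,i}=\sum_{l=j}^L\omega^{l-j}\one\{\iota_{l,q}=i\}.
\]
The library contains $c$ files of each type $v\in\{1,\dots,m\}^s$. Any remaining files have zero features. In stage $j$, an \emph{active} file of type $v$ has Bernoulli demand with mean
\begin{equation}\label{means}
a_j\Big(1+z\sum_{q=1}^s\xi^j_{q,v_q}\Big).
\end{equation}

Each stage starts with all typed files active, and with zero \emph{exposure} for every pair $(q,i)$. Caching an active file of type $v$ for one slot adds $a_j$ to the exposure of each pair $(q,v_q)$. Once the exposure of $(q,i)$ reaches $w_0$, the pair is withdrawn: all files with $v_q=i$ become inactive, with zero features, for the rest of the stage. Choose $T_1$ so that $ka_1\le w_0$. Then no exposure exceeds $2w_0$. For each $q$, the exposures in a stage sum to at most $w$, so at most $\varepsilon m/8$ pairs $(q,i)$ are withdrawn.

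To realize \eqref{means}, let $2d\,\theta^\ast$ consist of the constant $1$ and the numbers $\xi^1_{q,i}$ with $i<m$, padded with zeros. Then $\|\theta^\ast\|\le1$. The sum $\sum_i\xi^1_{q,i}$ is a known constant, and
\[
\xi^j_{q,i}=\omega^{1-j}\Big(\xi^1_{q,i}-\sum_{l<j}\omega^{l-1}\one\{\iota_{l,q}=i\}\Big).
\]
Hence \eqref{means} equals $x^\top\theta^\ast$ for a rational vector $x$ that depends only on $j$, $v$ and the symbols of \emph{earlier} stages. Since $a_j\omega^{1-j}=a_1$, we have $\|x\|\le Cd^2(1+h)a_1$. Choose $T_1$, independently of $L$, so that this is at most $1/2$. All means are then at most $1/2$.

\emph{Information.} Fix $j$, $q$ and all symbols except $\iota_{j,q}$. Let $\PP_i$ be the law of the history up to the end of stage $j$ when $\iota_{j,q}=i$. Let $\PP_0$ be the law under the same feature rule when the contribution of $\iota_{j,q}$ is deleted from the means.

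In stage $l\le j$, the means under $\PP_0$ and $\PP_i$ differ only for active files with $v_q=i$. They are some $p\ge a_l$ and $p'=p+a_lz\omega^{j-l}$. The corresponding Bernoulli divergence is at most
\[
2(p'-p)^2/p'\le2a_l\omega^{j-l}\min\{z,z^2\}.
\]
The chain rule and the exposure bound give $\mathrm{KL}(\PP_0\|\PP_i)\le8w_0\min\{z,z^2\}=2\eta^2$. By Pinsker's inequality, the total variation distance is at most $\eta$. Averaging over $i$ and the other symbols shows that, in stage $j$,
\begin{equation}\label{exposure}
\PP\big((q,\iota_{j,q})\text{ is withdrawn}\big)\le\frac\varepsilon8+\eta,\qquad
\E\big[\text{exposure of }(q,\iota_{j,q})\big]\le\frac wm+2\eta w_0 .
\end{equation}

\emph{Regret in one stage.} The symbols of later stages have total weight at most $2\omega$ for each $q$. By \eqref{exposure}, the learner's expected hits are at most
\[
w+h\Big(\frac wm+2\eta w_0+4\omega w_0\Big)\le\frac w\rho\Big[\rho+h(1-\varepsilon)\Big(1+\frac\varepsilon4\Big)\Big].
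\]
The oracle can cache the $c$ files of an active type that has $v_q=\iota_{j,q}$ whenever that pair has not been withdrawn. Its expected hits are therefore at least $\frac w\rho[1+h(1-\varepsilon/8-\eta)]$. The regret of the stage is at least
\begin{equation}\label{stage}
\frac w\rho\Big(1-\rho+\frac{h\varepsilon}2\Big).
\end{equation}

\emph{Choice of parameters.} For $\rho>1$, take $h=4(\rho-1)/\varepsilon$. Then \eqref{stage} is at least
\[
\frac{\varepsilon(\rho-1)w_0}8\ge\frac{\varepsilon^7}C\Big(\frac{s^2}{\rho-1}+s\Big).
\]
The horizon accommodates $L\ge(\varepsilon/C)\ln T-O(1)$ stages. The choice $m=d$, $s=1$ proves the first claim.

For the second claim, take $m=\min\{d,\lceil2\rho\rceil\}$ and $s=\lfloor(d-1)/(m-1)\rfloor$. Then $m^s\le2^{d-1}$, $s\ge d/(6\rho)$ and $\varepsilon\ge(1-\rho/d)/2$.

For $\rho=1$, take $m=2$, $s=L=1$ and $T_1=T$. A sufficiently large $h=\Theta(T^{-1/2})$ meets the conditions on $a_1$, and \eqref{stage} is then $\Omega(\sqrt T)$.
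\end{proof}

\begin{Corollary}
If $F\ge dc$ and $c<k<dc$, then $R^\ast(T)=\Theta(N\ln T)$. If $k\ge dc$, then $R^\ast(T)=0$. If $F\ge c2^{d-1}$, then as $T\to\infty$ all limit points of
\[
\frac{R^\ast(T)}{N\ln T}\cdot\frac{\rho^2(\rho-1)}{d^2}
\]
lie in $[1/C,\,C]$ when $1<\rho\le3/2$, and in $[1/C,\,C\ln^7d]$ when $1<\rho\le d^{1/3}$.
\end{Corollary}
\begin{proof}
Combine Theorems~\ref{thm-alg}--\ref{thm-lower}. Zero features show that $R^\ast(T)\ge0$. In both ranges of the last claim, $\rho/d\le3/4$. For $\rho\le d^{1/3}$ we also have $(d/\rho)^{3/2}\le d^2/\rho^3$.
\end{proof}

\section{Conclusion}\label{conclusion}
This paper measures the value of location knowledge in units of cache space, under a nonnegative linear model with bounded, conditionally independent demands. One spare file reduces the worst-case regret from order $\sqrt T$ to order $\ln T$. For large libraries, the regret vanishes exactly when the cache is at least $d$ times the size of the oracle's. For exponentially large libraries and $2\le\rho\le d^{1/3}$, its leading coefficient falls as $\rho^{-3}$, up to logarithmic factors in $d$. Two questions remain open: the order of this coefficient for $d^{1/3}<\rho<d$, and whether a polynomial-time algorithm can attain \eqref{law}.

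\appendices
\section{Proof of Lemma~\ref{confidence}}\label{appA}
Since $u_{f,t}\ge\|x_{f,t}\|/\|V_t\|^{1/2}$, we have $\|V_{t+1}\|\le\|V_t\|+k\|V_t\|^{1/2}$. Hence $\|V_t\|^{1/2}\le1+kT/2\le kT$.

Let $\mathcal V$ be a $1/(kT)$-net of the ball of radius $\alpha/4$, with $|\mathcal V|\le(\alpha kT)^d$. A variable $y\in[0,1]$ with mean $\mu$ satisfies $\E e^{\lambda(y-\mu)}\le e^{\lambda^2\mu}$ for $|\lambda|\le1$. So for fixed $v$, with the sum running over past observations $(x,u,y,\mu)$, the process
\[
\exp\sum\one\{|v^\top x|\le u,\ \mu\le u\}\,\frac{v^\top x\,(y-\mu)-(v^\top x)^2}{u}
\]
is a supermartingale. We have $\ln(kT|\mathcal V|)\le\alpha^2/10$. By Ville's inequality, with probability at least $1-1/(kT)$ the exponent stays below $\alpha^2/10$ for all $v\in\mathcal V$.

On this event, suppose that the conclusion of the lemma holds before slot $t$. Let $\zeta=\sum x(y-\mu)/u$. If $\zeta\ne0$, choose $v\in\mathcal V$ nearest to $\frac\alpha4V_t^{-1}\zeta/\|\zeta\|_{V_t^{-1}}$. The approximation error has $V_t$-norm at most $1$. As $\alpha\ge20$,
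\[
\|v\|_{V_t}\le0.3\alpha,\qquad v^\top\zeta\ge0.2\alpha\|\zeta\|_{V_t^{-1}} .
\]
For $i<t$ we have $|v^\top x_{f,i}|\le\alpha\|x_{f,i}\|_{V_i^{-1}}\le u_{f,i}$, so all the indicators equal $1$. Thus $v^\top\zeta\le0.09\alpha^2+0.1\alpha^2$, and $\|\zeta\|_{V_t^{-1}}\le0.95\alpha$. Since $\tilde\theta_t-\theta^\ast=V_t^{-1}(\zeta-\theta^\ast)$, we get $\|\tilde\theta_t-\theta^\ast\|_{V_t}\le\alpha$. Together with $\mu_{f,t}\ge0$, this gives the conclusion for slot $t$. \hfill$\square$

\section{Proof of Lemma~\ref{width}}\label{appB}
After a linear change of variables, $H=I_d$. We use two published results.
\begin{itemize}
\item Klartag \cite{klartag}: a log-concave vector $\xi$ in $\mathbb R^d$ satisfies $\Var\varphi(\xi)\le C\ln d\,\|\Cov\xi\|\,\E\|\nabla\varphi(\xi)\|^2$ for smooth $\varphi$.
\item Stochastic localization \cite{eldan,lv}: there is a process of log-concave measures $\nu_t$ on the support of $X_0$, starting from its law, whose means $a_t$ and covariances $H_t$ satisfy
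\[
da_t=H_t\,dB_t,\qquad dH_t=\sum_iA_{i,t}\,dB_{i,t}-H_t^2\,dt .
\]
Here $B$ is a standard Brownian motion and $A_{i,t}=\E[\xi_i\,\xi\xi^\top]$, where $\xi+a_t\sim\nu_t$.
\end{itemize}
Stop the process at the first time $\varsigma$ at which $\|H_t-I_d\|=1/2$. For a unit vector $v$, let $A=\sum_iv_iA_{i,t}$. Before $\varsigma$, the first result gives
\[
\|A\|_F^2=\E[(v^\top\xi)\,\xi^\top A\xi]\le C\sqrt{\ln d}\,\|A\|_F .
\]
By symmetry of the third moments, $\|A\|_F^2=v^\top(\sum_iA_{i,t}^2)v$. Hence $\|\sum_iA_{i,t}^2\|\le\sigma^2:=C\ln d$.

Let $M_t$ be the martingale part of the stopped process $H_t$. By It\^o's formula, $e^{-\lambda^2\sigma^2t/2}\tr e^{\lambda M_t}$ is a supermartingale for each real $\lambda$. Therefore
\[
\PP\Big(\sup_{t\le t_0}\|M_t\|\ge\tfrac14\Big)\le2d\,e^{-1/(32\sigma^2t_0)}.
\]
The accumulated drift has norm at most $9t_0/4$. So for $t_0=1/(C\ln^2d)$ with $C$ large, $\PP(\varsigma\le t_0)\le18^{-2}$.

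Let $U=\int_0^{t_0}H_{t\wedge\varsigma}\,dB_t$. The integrand lies between $I_d/2$ and $3I_d/2$. It\^o's formula for the heat semigroup then gives
\[
\E\varphi(\tfrac12\sqrt{t_0}\,G)\le\E\varphi(U)\le\E\varphi(\tfrac32\sqrt{t_0}\,G)
\]
for convex $\varphi$ of polynomial growth. Take $\varphi(z)=\max_{x\in\mathcal A\cup\{0\}}x^\top z$, and let $\bar\varphi=\E\varphi(G)$. The Lipschitz constant of $\varphi$ is at most $\sqrt{2\pi}\,\bar\varphi$, so $\E\varphi(G)^2\le9\bar\varphi^2$ by the Gaussian Poincar\'e inequality.

On $\{\varsigma>t_0\}$ we have $U=a_{t_0}$ and hence $\varphi(U)\le1$. Apply the lower comparison to $\varphi$, the upper comparison to $\varphi^2$, and the Cauchy--Schwarz inequality on $\{\varsigma\le t_0\}$. This gives
\[
\tfrac12\sqrt{t_0}\,\bar\varphi\le1+\tfrac1{18}\cdot\tfrac92\sqrt{t_0}\,\bar\varphi .
\]
Thus $\bar\varphi\le4/\sqrt{t_0}$, and $\E\max_{x\in\mathcal A}|x^\top G|\le2\bar\varphi\le C\ln d$. \hfill$\square$

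\end{document}
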